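\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint,hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\II}{\mathrm{II}}

\begin{document}
\title{The cost of a small latent space for low bending and low distortion manifold embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Encoders for manifold data can be regularized by a loss that penalizes distortion and bending.
In experiments such encoders occupy more latent dimensions than the topology of the data requires.
This article determines how much the additional dimensions can be worth for the local limit of the loss of Braunsmann, Rajkovi\'c, Rumpf and Wirth on closed manifolds.
Let $e_l$ be the optimal loss in $l\ge3$ latent dimensions and $e_\infty$ its infimum over $l$.
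A Gaussian projection gives $e_l+2\le\sqrt{l/(l-2)}\,(e_\infty+2)$.
We show that, in the absence of curvature bounds, this factor is optimal for every intrinsic dimension $m\ge2$, and for $m\ge3$ even among the metrics on any one closed connected manifold.
We also show, for $m\ge3$ and every $l\ge2m$, that an $m$-dimensional submanifold of $\R^{l+1}$ with mean square curvature at most one may require arbitrarily large bending from all maps into $\R^l$ of a given bounded distortion.
The examples consist of flat sheets connected by junctions that transmit the values of an encoder but hardly contribute to its loss.
\end{abstract}

\section{Introduction}
Dimension reduction begins with the choice of a target dimension.
For finite subsets of Euclidean space the consequences of this choice are well understood.
\emph{Random projections} \cite{JL84} need a number of dimensions that is optimal up to constant factors in a wide range of parameters, both for worst-case distortion \cite{LN17} and for several notions of average distortion \cite{BFL22}.
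In \cite{JT26} the worst-case lower bound is shown to persist if only the distances along the edges of a graph of degree three must be preserved.

For data on a manifold one hopes that the \emph{intrinsic dimension} $m$ governs the choice.
Smooth and even isometric embeddings exist in a dimension that depends on $m$ alone \cite{Wh36,Na56}.
Volume and reach enter the upper bounds of \cite{BW09} and the lower bounds of \cite{IST21}, but these concern the ambient distances between all pairs of points.
Less is known if distortion is measured locally and \emph{bending} is controlled as well.
In \cite{Gr22} a fixed manifold is immersed isometrically into small balls of dimension $\mathcal O(m^2)$, with curvature bounds that are asymptotic in the radius.
In \cite{Ch26} complete manifolds of bounded curvature are constructed that have no isometric immersion of bounded mean curvature in any finite dimension.

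Braunsmann, Rajkovi\'c, Rumpf and Wirth \cite{BRRW21} proposed to train encoders $\phi:M\to\R^l$ with a \emph{low bending and low distortion loss}.
They identify its local limit and prove that this limit has a minimizer of finite loss whenever $l\ge2m$.
They also observe that the encoder uses spare dimensions to become flatter: their embedding of $SO(3)$ spans nine dimensions where five would do.
Variational convergence for a smoothed distortion penalty is established in \cite{BRRW24}.
These results leave open how large $l$ must be for the minimizer to be nearly as good as one in an unrestricted latent space, and whether a small $m$ helps.

\paragraph{Our contribution.}
We answer this question in the worst case over closed connected Riemannian manifolds, with no bounds imposed on curvature or injectivity radius.
Write $e_l$ for the optimal value of the local loss in $\R^l$ and $e_\infty=\inf_le_l$.
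\begin{itemize}
\item For every $m\ge2$ and $l\ge3$, the supremum of $(e_l+2)/(e_\infty+2)$ over $m$-manifolds is \emph{exactly} $\sqrt{l/(l-2)}$, the factor achieved by a Gaussian projection (Theorem~\ref{thm:main}).
In particular, there are surfaces with $e_\infty\to0$ and $\lim e_l>2/l$ for all $l\ge3$.
\item For $m\ge3$ the same holds for the metrics on \emph{any prescribed manifold}, for instance the sphere or $SO(3)$.
\item For $m\ge3$ and every $l\ge2m$, the removal of a \emph{single dimension}, from $\R^{l+1}$ to $\R^l$, can raise the least bending of a map of bounded distortion by an arbitrary factor (Theorem~\ref{thm:one}).
\end{itemize}
The upper bound is elementary, and it is familiar that directions spread over a high-dimensional sphere are extremal for Gaussian projections (cf.\ \cite{BOV10}).
The difficulty is to force such directions on all nonlinear encoders of a manifold of fixed dimension.
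We do so with $m$-manifolds whose loss imitates that of a flat torus of much higher dimension.
The construction draws on homogenization on thin structures \cite{BF01} and on manifolds with many small handles \cite{BK97}.
Its discrete counterpart is \emph{affine rigidity} \cite{GGLT13}, where maps that are affine on overlapping pieces are forced to be affine globally.
The change of topology follows the pattern of surgery results in spectral geometry such as \cite{BD02}.

Section~\ref{sec:loss} contains the upper bound and the computation for flat tori.
The manifolds are constructed and analyzed in Section~\ref{sec:limit}, their topology is adjusted in Section~\ref{sec:surgery}, and Section~\ref{sec:main} proves the two theorems.

\section{The optimal loss in $l$ latent dimensions}\label{sec:loss}
Let $(M,g)$ be a smooth, closed, connected Riemannian manifold of dimension $m$, let $SM$ be its unit tangent bundle, and let $\lambda>0$.
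We write $\fint$ for means, $D^2$ for the Riemannian Hessian, and $|\cdot|$ for Euclidean and Frobenius norms.
For $\phi\in H^2(M,\R^l)$ the local loss of \cite{BRRW21} is
\begin{equation}\label{eq:loss}
\E(\phi)=\fint_{SM}\gamma(D\phi(v))+\lambda|D^2\phi(v,v)|^2,
\qquad \gamma(s)=|s|^2+|s|^{-2}-2\in[0,\infty].
\end{equation}
The mean of $|D^2\phi(v,v)|^2$ over the unit sphere of $T_xM$ is $(2|D^2\phi|^2+|\Delta\phi|^2)/(m(m+2))$.
Thus a bound on the loss is also a bound on $\fint_M|D\phi|^2+|D^2\phi|^2$.
We set
\[
e_l(M)=\inf\{\E(\phi):\phi\in H^2(M,\R^l)\},\qquad e_\infty(M)=\inf_le_l(M).
\]
The value $e_\infty(M)$ is also the infimum over \emph{smooth embeddings} into Euclidean spaces.
Indeed, if $\psi$ is a smooth embedding, then $(\phi,t\psi)$ has loss at most $\E(\phi)+Ct^2$, and for fixed $t>0$ this loss is continuous in $\phi\in H^2$.
Moreover, replacing $(g,\phi,\lambda)$ by $(a^2g,a\phi,a^2\lambda)$ leaves the loss unchanged.
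When constructing examples we may therefore choose $\lambda$ freely and rescale afterwards.

\paragraph{Projecting a good encoder.}
For $l\ge3$ abbreviate $\kappa_l=\sqrt{l/(l-2)}$.

\begin{proposition}[Gaussian projection]\label{prop:gauss}
For $l\ge3$ we have $e_l(M)+2\le\kappa_l\,(e_\infty(M)+2)$.
\end{proposition}
\begin{proof}
Let $\phi\in H^2(M,\R^L)$, and let $G\in\R^{l\times L}$ have independent centered Gaussian entries of variance $(l(l-2))^{-1/2}$.
A $\chi^2$-variable with $l$ degrees of freedom has mean $l$, and its reciprocal has mean $1/(l-2)$.
Hence $\mathbb E|Gs|^{\pm2}=\kappa_l|s|^{\pm2}$ for all $s\in\R^L$, and $\mathbb E[\E(G\phi)+2]=\kappa_l(\E(\phi)+2)$.
\end{proof}

\paragraph{Flat tori of high dimension.}
Let $T=\R^N/\Z^N$.
For a probability measure $\nu$ on $S^{N-1}$ and $u\in H^2(T,\R^l)$ put
\[
\E_\nu(u)=\int_T\int_{S^{N-1}}\gamma(\partial_vu)+\lambda|\partial_v^2u|^2\dd\nu(v)\dd x .
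\]
For the uniform measure $\nu=\sigma$ this is the loss of $T$.

\begin{proposition}[loss of flat tori]\label{prop:torus}
Let $3\le l\le N$ and $\beta=1+12\pi^2\lambda/(N+2)$, and let $\nu_i\to\sigma$ weakly. Then
\[
\liminf_{i\to\infty}\ \inf_{u\in H^2(T,\R^l)}\E_{\nu_i}(u)+2\ \ge\ 2\kappa_l\sqrt{\beta(1-2/N)},
\]
while $\E_{\nu_i}(u^*)+2\to2\sqrt\beta$ for some smooth embedding $u^*:T\to\R^{2N}$.
\end{proposition}
\begin{proof}
Let $q(\nu)$ be the infimum of $\int|Bv|^2\dd\nu\cdot\int|Bv|^{-2}\dd\nu$ over $B\in\R^{l\times N}$ with $|B|=1$.
For $\nu=\sigma$ the first factor is $1/N$.
The second is $\int(\sum_{j\le l}s_jv_j^2)^{-1}\dd\sigma$, where the squared singular values $s_j$ sum to one.
This is convex and symmetric in $(s_j)$ and hence smallest for $s_j=1/l$.
Writing a standard Gaussian vector in polar coordinates gives $\int(\sum_{j\le l}v_j^2)^{-1}\dd\sigma=(N-2)/(l-2)$, so that
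$q(\sigma)=\kappa_l^2(1-2/N)$.
If $B_i\to B$, then $\liminf\int|B_iv|^{-2}\dd\nu_i\ge\int(|Bv|^2+t)^{-1}\dd\sigma$ for every $t>0$.
By compactness, $\liminf q(\nu_i)\ge q(\sigma)$.

Now let $\E_{\nu_i}(u)<\infty$, and denote by $P,R,W$ the integrals of $|\partial_vu|^2$, $|\partial_vu|^{-2}$, $|\partial^2_vu|^2$ with respect to $\mathrm d\nu_i\dd x$.
Since $Du\ne0$ almost everywhere, the Cauchy--Schwarz inequality in $x$ gives $PR\ge q(\nu_i)$.
Uniformly in $\xi\in\R^N\setminus\{0\}$ we have
\[
\int(\xi\cdot v)^2\dd\nu_i=(1+o(1))\frac{|\xi|^2}N,\qquad
\int(\xi\cdot v)^4\dd\nu_i=(1+o(1))\frac{3|\xi|^4}{N(N+2)} .
\]
Nonzero frequencies $\xi\in\Z^N$ have length at least one, so Parseval's identity yields $P+\lambda W\ge(\beta-o(1))P$.
The lower bound follows from $\E_{\nu_i}(u)+2\ge2\sqrt{(P+\lambda W)R}$.

The Clifford embedding $c(x)=\frac1{2\pi}(\cos2\pi x_j,\sin2\pi x_j)_{j\le N}$ satisfies $|\partial_vc|=1$ and $|\partial_v^2c|^2=4\pi^2\sum_jv_j^4$.
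The latter has $\sigma$-mean $12\pi^2/(N+2)$, so $u^*=\beta^{-1/4}c$ is as required.
\end{proof}

\section{The limit of vanishing sheet distance}\label{sec:limit}
Fix $m\ge2$ and $N\ge2m$.
We fill $T$ with $m$-dimensional flat sheets in finitely many directions and connect them at the points of a fine lattice.

\paragraph{Families of planes.}
Call an $m$-dimensional subspace $V\subset\R^N$ \emph{rational} if it is spanned by integer vectors, and let $c(V)$ be the volume of the torus $V/(V\cap\Z^N)$.
A \emph{family} is a finite list $V_1,\dots,V_J$ of rational $m$-planes, repetitions allowed, which contains all coordinate $m$-planes.
With $\sigma_V$ the uniform probability measure on the unit sphere of $V$, its \emph{direction measure} is
\[
\nu=\sum_{j=1}^Jw_j\sigma_{V_j},\qquad w_j=\frac{c(V_j)}{\sum_ic(V_i)} .
\]
The measure $\sigma$ is a weak limit of direction measures.
Indeed, it is the mean of $\sigma_V$ over the Grassmannian, rational planes are dense there, and arbitrary weights on finitely many planes can be approximated by repeating them.
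In the rest of this section the family is fixed, and constants may depend on it.

\paragraph{Sheets and junctions.}
Let $Y$ be $S^m$ with $J$ open balls with disjoint closures removed.
Identify a collar of the $j$th boundary sphere with the annulus $\{x\in V_j:1\le|x|\le2\}$ by polar coordinates, the boundary being $|x|=2$.
Since $N\ge2m$, a smooth map $Y\to\R^N$ that is an immersion along a closed set can be altered outside this set to become an immersion \cite{Wh36}.
So there is an immersion $\iota:Y\to\R^N$ which is the inclusion on each collar.
We give $Y$ the induced metric.

For a large integer $n$ put $h=1/n$ and $\delta=\tau h$, where
\begin{equation}\label{eq:tau}
\tau=\exp(-h^{-3})\quad\text{if }m=2,\qquad \tau^{m-5/2}=h^2\quad\text{if }m\ge3 .
\end{equation}
Let $Z=h\Z^N/\Z^N$, which has $h^{-N}$ points, and $G_j=(V_j+h\Z^N)/\Z^N\supset Z$.
The set $G_j$ is a finite union of parallel flat $m$-tori, the \emph{sheets}, of total volume $h^{m-N}c(V_j)$.
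Denote by $B_j(z,r)$ the open ball of radius $r$ around $z\in Z$ in its sheet, and put
\[
G_j^\circ=G_j\setminus\bigcup_{z\in Z}B_j(z,\delta),\qquad A_j(z)=\overline{B_j(z,2\delta)}\setminus B_j(z,\delta).
\]
Take the abstract disjoint union of the $G_j^\circ$.
For each $z\in Z$ add a \emph{junction} $Y_z$, a copy of $Y$ scaled by $\delta$, and identify its $j$th collar with $A_j(z)$ for every $j$.
The result is a closed Riemannian manifold $M_n$ of volume $(1+o(1))h^{m-N}\sum_jc(V_j)$.
It is connected, because neighboring points of $Z$ lie on a common coordinate sheet.
It is orientable, because an orientation of $Y$ orients each $V_j$ through its collar.
The inclusions of the $G_j^\circ$ and the maps $z+\delta\iota$ combine to an isometric immersion $\iota_n:M_n\to T$ with $|D^2\iota_n|\le C/\delta$ on the junctions and $D^2\iota_n=0$ elsewhere.

We also allow the single junction $Y_0$ to be modeled on a connected sum $Y\#X$, where $X$ is a fixed closed connected $m$-manifold.
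This replaces $M_n$ by $M_n\#X$.
There are then two fixed models instead of one, and the following proofs are unaffected.

\paragraph{Junctions are cheap.}
For small $t>0$ we use a smooth nondecreasing cutoff $\chi_t$ with
\begin{equation}\label{eq:cut}
\chi_t(r)=0\ \ (r\le t^{3/4}),\qquad \chi_t(r)=1\ \ (r\ge t^{1/2}),\qquad r|\chi_t'|+r^2|\chi_t''|\le C/|\log t| ,
\end{equation}
obtained as a fixed function of $\log r/\log t$.

\begin{proposition}[recovery of immersions]\label{prop:upper}
For every smooth immersion $u:T\to\R^L$ there are smooth immersions $\phi_n:M_n\to\R^L$ with $\E(\phi_n)\to\E_\nu(u)$.
For $m\ge3$ one can take $\phi_n=u\circ\iota_n$.
\end{proposition}
\begin{proof}
The normalized volume measure of $G_j$ is invariant under $h\Z^N$ and thus converges weakly to Lebesgue measure on $T$.
Hence the contribution of the sheets to $\E(u\circ\iota_n)$ tends to $\E_\nu(u)$.
The integrand is bounded there, so this remains true if a vanishing fraction of the volume is omitted.
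For $m\ge3$ the junctions contribute at most $Ch^{-m}\delta^{m-2}=C\tau^{1/2}\to0$.

For $m=2$ we shrink the images of the junctions.
Let $\eta=\delta^{1/4}$ and $\theta=\eta+(1-\eta)\chi_\delta$.
Define $\Theta:T\to T$ by $\Theta(z+x)=z+\theta(|x|)x$ for $z\in Z$, $|x|\le\sqrt\delta$, and as the identity elsewhere.
With $r=|x|$, the singular values $\theta$ and $\theta+r\theta'$ of $D\Theta$ lie in $[\eta,C]$.
We have $D\Theta=\eta\,\mathrm{Id}$ for $r\le\delta^{3/4}$, in particular on $\iota_n(Y_z)$, and $|D^2\Theta|\le C/(r|\log\delta|)$.
Put $\phi_n=u\circ\Theta\circ\iota_n$.
Since $\sqrt\delta\ll h$, the preimage under $\iota_n$ of the $\sqrt\delta$-ball around $z$ consists of $Y_z$ and $J$ flat annuli and has area $\mathcal O(\delta)$.
The integral of the loss density over it is at most
\[
C\Bigl(\delta\eta^{-2}+\eta^2+\int_{\delta^{3/4}}^{\delta^{1/2}}\frac{\mathrm dr}{r\log^2\delta}\Bigr)\le\frac C{|\log\delta|}\le Ch^3 .
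\]
There are $\mathcal O(h^{-2})$ junctions per unit area, so their contribution vanishes.
\end{proof}

\paragraph{Junctions are stiff.}
The choice \eqref{eq:tau} keeps the junctions large enough to force all sheets to agree on a single map of $T$.

\begin{proposition}[compactness and lower bound]\label{prop:lower}
Let $\phi_n\in H^2(M_n,\R^l)$ be given for infinitely many $n$, with uniformly bounded loss.
Then there is $u\in H^2(T,\R^l)$ with $\E_\nu(u)\le\liminf\E(\phi_n)$.
If moreover $K^{-1}\le|D\phi_n(v)|\le K$ almost everywhere on $SM_n$, then $u$ can be chosen with $K^{-1}\le|\partial_vu(x)|\le K$ for almost every $x$ and all unit vectors $v\in\bigcup_jV_j$.
\end{proposition}
\begin{proof}
We pass to a subsequence realizing the lower limit and mostly omit the index $n$.
By assumption, $\int_{M_n}|D\phi|^2+|D^2\phi|^2\le Ch^{m-N}$.

\emph{Step 1: filling the holes.}
We extend $\phi$ from $A=A_j(z)$ to $B=B_j(z,2\delta)$ as follows.
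Rescale to unit size, subtract the affine map with the same mean and mean gradient on $A$, apply a bounded $H^2$-extension operator, and add the affine map again.
As $A$ is connected, Poincar\'e's inequality shows that the extension $\phi_j$ obeys
\[
\int_B|D^2\phi_j|^2\le C\int_A|D^2\phi|^2,\qquad
\int_B|D\phi_j|^2\le C\int_A|D\phi|^2+\delta^2|D^2\phi|^2 .
\]
This gives $\phi_j\in H^2(G_j,\R^l)$, equal to $\phi$ on $G_j^\circ$, with $\fint_{G_j}|D\phi_j|^2+|D^2\phi_j|^2\le C$.

\emph{Step 2: comparison across a junction.}
Let $a_j(z)$ be the mean of $\phi_j$ over $B_j(z,h/3)$.
Let $b_z$ be the integral of $|D\phi|^2+|D^2\phi|^2$ over $Y_z\cup\bigcup_j(B_j(z,h/3)\cap G_j^\circ)$.
These sets are disjoint for different $z$, so the mean of $b_z$ over $Z$ is at most $Ch^m$.

On the unit ball of $\R^m$ one has $\int_{B_r}|F|^2\le Cr\|F\|_{H^1(B_1)}^2$ for $r\le1$, by extending $F$ and integrating the trace inequality over the hyperplanes $x_1=t$, $|t|<r$.
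By scaling,
\begin{equation}\label{eq:slab}
\int_{B_j(z,r)}|D\phi_j|^2\le C\,\frac rh\,b_z\qquad(r\le h/3).
\end{equation}
By Poincar\'e's inequality, the means of $\phi_j$ over $B_j(z,r)$ and over any subset of comparable volume differ by at most $C\bigl(h^{2-m}(r/h)^{3-m}b_z\bigr)^{1/2}$.
Summing over dyadic radii between $2\delta$ and $h/3$ gives
\[
\Bigl|a_j(z)-\fint_{A_j(z)}\phi\Bigr|^2\le C\omega_nh^{-m}b_z,\qquad
\omega_n=\begin{cases}h^2&(m=2),\\ h^2\tau^{3-m}\log^2\tau=\tau^{1/2}\log^2\tau&(m\ge3).\end{cases}
\]
On the connected manifold $Y_z$ the scalar function $|D\phi|$ has a gradient of length at most $|D^2\phi|$.
The Poincar\'e inequality of the fixed model, together with \eqref{eq:slab}, yields
\[
\int_{Y_z}|D\phi|^2\le C\int_{A_1(z)}|D\phi|^2+C\delta^2\int_{Y_z}|D^2\phi|^2\le C\tau b_z .
\]
Applying it once more, now to $\phi$, we obtain
\[
\Bigl|\fint_{A_i(z)}\phi-\fint_{A_j(z)}\phi\Bigr|^2\le C\delta^{2-m}\tau b_z\le C\omega_nh^{-m}b_z .
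\]
In the norm $\|a\|_Z^2=h^N\sum_z|a(z)|^2$ we conclude that $\|a_i-a_j\|^2_Z\le C\omega_n\to0$.

If $k\in V_j$ is a coordinate unit vector, then
$\|a_j(\cdot+hk)-a_j\|_Z^2\le C\fint_{G_j}|\phi_j(\cdot+hk)-\phi_j|^2\le Ch^2$.
Every coordinate vector lies in some $V_j$, so the triangle inequality gives
\begin{equation}\label{eq:shift}
\|a_i-a_j(\cdot+hk)\|_Z\to0\qquad\text{for all $i,j$ and each fixed }k\in\Z^N .
\end{equation}

\emph{Step 3: passage to the torus.}
The orthogonal projection of $\Z^N$ onto $V_j^\perp$ is a lattice; let $F_j\subset V_j^\perp$ be a half-open fundamental parallelepiped.
Every $x\in T$ is uniquely of the form $y+w$ with $y\in G_j$, $w\in hF_j$, and Lebesgue measure is the product measure in these coordinates.
Define $u_j(y+w)=\phi_j(y)$.
For $v\in V_j$ the distributional derivatives $\partial_vu_j$ and $\partial_v^2u_j$ arise in the same way from those of $\phi_j$, so they are bounded in $L^2(T)$.

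Let $F_j'\subset V_j$ be a fundamental parallelepiped of $V_j\cap\Z^N$.
Then $\Pi_j=F_j'+F_j$ is a bounded fundamental domain of $\Z^N$.
Let $\bar a_j$ be the step function with value $a_j(z)$ on $z+h\Pi_j$.
Poincar\'e's inequality on the balls $B_j(z,Ch)$, which have bounded overlap, shows $\|u_j-\bar a_j\|_{L^2}\le Ch$.
The cell $\Pi_i$ meets $k+\Pi_j$ only for finitely many $k\in\Z^N$, so \eqref{eq:shift} implies $\|\bar a_i-\bar a_j\|_{L^2}\to0$.
Altogether,
\[
\|u_i-u_j\|_{L^2(T)}\to0\qquad\text{for all }i,j .
\]

\emph{Step 4: the limit.}
Subtract a constant from $\phi$ so that $u_1$ has mean zero.
If $V_j$ contains the $i$th coordinate vector, then for $t>0$ the Fourier coefficients satisfy
\[
\sum_{|\xi_i|>t}|\hat u_1(\xi)|^2\le Ct^{-2}\|\partial_iu_j\|_{L^2}^2+2\|u_1-u_j\|^2_{L^2}\le Ct^{-2}+o(1).
\]
With $t=1/2$ this shows that the sequence $u_1$ is bounded in $L^2$, and with large $t$ that it is precompact.
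Along a subsequence, all $u_j$ therefore converge in $L^2$ to one map $u$.
For $v\in V_j$ we get $\partial_v^2u_j\rightharpoonup\partial_v^2u$ in $L^2$.
In particular $\Delta u\in L^2$, so $u\in H^2$. Furthermore,
\[
\|\partial_v(u_j-u)\|_{L^2}^2\le\|u_j-u\|_{L^2}\|\partial^2_v(u_j-u)\|_{L^2}\to0 .
\]
The complement of $T_j=G_j^\circ+hF_j$ has measure $\mathcal O(\tau^m)$.
After a further extraction, almost everywhere we have $1_{T_j}\to1$ and $\partial_vu_j\to\partial_vu$ for all $v\in V_j$.
This proves the claim on pointwise bounds.
Finally, discarding $M_n\setminus\bigcup_jG_j^\circ$ gives
\[
\E(\phi_n)\ge(1-o(1))\sum_jw_j\int_{T_j}\int\gamma(\partial_vu_j)+\lambda|\partial_v^2u_j|^2\dd\sigma_{V_j}(v)\dd x .
\]
We apply Fatou's lemma to the first term and use $1_{T_j}\partial_v^2u_j\rightharpoonup\partial_v^2u$ in the second.
\end{proof}

\section{Surgery at vanishing cost}\label{sec:surgery}
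The manifolds $M_n$ have a complicated topology.
For $m\ge3$ it can be removed by surgery along embedded spheres $S^p$, that is, by replacing a framed neighborhood $S^p\times D^q$, $q=m-p$, with $D^{p+1}\times S^{q-1}$.

\begin{proposition}[stability under surgery]\label{prop:surgery}
Let $M'$ arise from $(M,g)$ by surgery along a sphere $S$ of dimension $p$ with $1\le p\le m-2$.
Then there are metrics $g_\rho$ on $M'$ such that, for every $l$,
\[
\liminf_{\rho\to0}e_l(M',g_\rho)\ge e_l(M,g),\qquad
\limsup_{\rho\to0}e_\infty(M',g_\rho)\le e_\infty(M,g).
\]
\end{proposition}
\begin{proof}
\emph{Step 1: the metric.}
After an isotopy, the framed neighborhood has coordinates $(s,y)\in S\times\R^q$, $r=|y|<r_0$, given by the normal exponential map and an orthonormal normal frame.
Then $g=g_0+\mathcal O(r)$ for $g_0=g_S+|\mathrm dy|^2$.
Let $Q$ be $D^{p+1}$ with $S\times[0,r_0)$ attached along the boundary.
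Give it a metric $g_Q$ that equals $g_S+\mathrm dr^2$ on a collar $S\times(-1,r_0)$, and put $r=-1$ on the rest of $Q$.
Then $M'$ is the union of $M\setminus S$ and $Q\times S^{q-1}$, glued by $(s,r,\omega)\mapsto(s,r\omega)$ for $r>0$.

Let $f(r)=\rho f_1(r/\rho)$, where $f_1$ is smooth and nondecreasing, equal to $1$ on $(-\infty,0]$ and to the identity on $[2,\infty)$.
Let $\zeta$ be a smooth cutoff equal to $1$ on $(-\infty,3]$ and to $0$ on $[4,\infty)$. Define
\[
g_\rho=g_Q+f(r)^2g_{S^{q-1}}\quad(r\le3\rho),\qquad g_\rho=g+\zeta(r/\rho)(g_0-g)\quad(r\ge2\rho),
\]
and $g_\rho=g$ outside the neighborhood.
For $r\ge2\rho$ these metrics are uniformly equivalent to $g$ and have bounded Christoffel symbols in the coordinates $(s,y)$.
As $q\ge2$, the set $U=\{r\le\sqrt\rho\}\subset M'$ has volume at most $C(\rho^{q-1}+\rho^{q/2})\le C\rho$.
In particular the total volume tends to that of $M$.

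\emph{Step 2: the lower bound.}
Consider maps $M'\to\R^l$ of bounded loss along a sequence $\rho\to0$.
The set $M\setminus S$ is connected, and $g_\rho=g$ on any compact subset of it for small $\rho$.
After subtracting constants and extracting a subsequence, the maps converge weakly in $H^2_{\mathrm{loc}}(M\setminus S)$ to some $\phi$, and their differentials converge almost everywhere.
By Fatou's lemma and weak lower semicontinuity, the loss of $\phi$ on $M\setminus S$ is at most the lower limit of their losses.
In local coordinates almost every line parallel to an axis misses $S$, which has codimension at least two.
Hence a function in $H^1_{\mathrm{loc}}(M\setminus S)$ with square integrable gradient lies in $H^1(M)$; its square integrability follows from Poincar\'e's inequality for its truncations.
Applied to $\phi$ and its first derivatives, this gives $\phi\in H^2(M,\R^l)$ and the first claim.

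\emph{Step 3: the upper bound.}
Let $\phi$ be a smooth embedding of $M$.
After padding $\phi$ with zero coordinates, there is a smooth map $\phi_0$ on $Q$ with $\phi_0(s,r)=\phi(s,0)$ for $r\ge0$ and $D\phi_0\ne0$ everywhere.
To obtain it, extend $\phi(s,0)$ independently of $r$ to $r\ge-1/2$, where the differential is nonzero because $p\ge1$, and extend smoothly to the rest.
Then append coordinates supported in $\{r<0\}$ that form an immersion on $\{r\le-1/2\}$.

With the cutoff \eqref{eq:cut}, let $\tilde\phi=\phi_0+\chi_\rho(r)(\phi-\phi_0)$ on $U$ and $\tilde\phi=\phi$ elsewhere.
In the warped product the Hessian of $\phi_0$ is $D_Q^2\phi_0+ff'\,\partial_r\phi_0\,g_{S^{q-1}}$, and the second term vanishes identically.
For $r\ge2\rho$, both $\phi-\phi_0$ and its derivative in $s$ are $\mathcal O(r)$.
Consequently
\[
c\le|D\tilde\phi|\le C\ \text{ on }U,\qquad
\int_U|D^2\tilde\phi|^2\le C\rho+C\int_{\rho^{3/4}}^{\rho^{1/2}}\frac{r^{q-1}\dd r}{r^2\log^2\rho}\le\frac C{|\log\rho|}.
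\]
To restore full rank, fix a Euclidean immersion $I$ of $Q$ and put $\psi=\zeta(8r/r_0)\,(I,f(r)\omega)$, extended by zero.
Then $|D\psi|\le C$, and $|D\psi(v)|\ge c$ for unit vectors $v$ over $U$.
Also $|D^2\psi|\le C/f(r)$, whence $\int|D^2\psi|^2\le C/\rho$.

Consider $\phi_\rho=(\tilde\phi,\eta\psi)$ with $\eta=\rho^{2/3}$.
At each point of $U$ there are orthonormal coordinates in the tangent space with $|D\phi_\rho(v)|^2\ge c(v_1^2+\eta^2)$ for unit $v$.
Since $m\ge3$, the variable $v_1$ has a bounded density under the uniform measure on $S^{m-1}$.
The spherical mean of $|D\phi_\rho(v)|^{-2}$ is therefore at most $C/\eta$.
Outside $U$, appending $\eta\psi$ can only decrease this term. Hence
\[
\E(\phi_\rho)\le(1+o(1))\E(\phi)+C\Bigl(\frac\rho\eta+\frac{\eta^2}\rho+\frac1{|\log\rho|}\Bigr)=\E(\phi)+o(1).
\]
Taking the infimum over $\phi$ proves the second claim.
\end{proof}

\section{Worst-case data manifolds}\label{sec:main}
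\paragraph{Optimality of the Gaussian projection.}
We can now show that Proposition~\ref{prop:gauss} is sharp at every loss level, and for all latent dimensions at once.

\begin{theorem}[exact cost of the latent dimension]\label{thm:main}
Let $m\ge2$, $\lambda>0$ and $E\ge0$.
There are closed connected Riemannian $m$-manifolds $X_k$ such that, as $k\to\infty$,
\[
e_\infty(X_k)\to E\qquad\text{and}\qquad e_l(X_k)+2\to\sqrt{\frac l{l-2}}\,(E+2)\quad\text{for every }l\ge3 .
\]
If $m\ge3$, all $X_k$ can be chosen diffeomorphic to any given closed connected $m$-manifold $X$.
\end{theorem}
\begin{proof}
Given $k\ge3$, let $N=2m+k$.
By the scaling in Section~\ref{sec:loss} we may work with the weight $\lambda$ for which $2\sqrt\beta=E+2+1/k$.
Choose first a family whose direction measure is close enough to $\sigma$, and then $n$ large.
By Propositions~\ref{prop:torus}, \ref{prop:upper} and~\ref{prop:lower}, the manifold $X_k=M_n$ satisfies
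\begin{equation}\label{eq:strict}
e_\infty(X_k)+2<2\sqrt\beta+\frac1k,\qquad
e_l(X_k)+2>2\kappa_l\sqrt{\beta(1-2/N)}-\frac1k\quad(3\le l\le k).
\end{equation}
Thus $\limsup e_\infty(X_k)\le E$ and $\liminf e_l(X_k)+2\ge\kappa_l(E+2)$.
Proposition~\ref{prop:gauss} turns both inequalities into the asserted limits.

Now let $m\ge3$.
Modeling $Y_0$ on $Y\#X$, we obtain \eqref{eq:strict} on $M_n\#X$, where $M_n$ denotes the unmodified manifold.
It suffices to transform $M_n$ into $S^m$ by finitely many surgeries along spheres of dimension between $1$ and $m-2$.
Indeed, these spheres can be moved off a small ball, so the same surgeries transform $M_n\#X$ into $X$.
By Proposition~\ref{prop:surgery}, each of them can be performed so that the finitely many strict inequalities \eqref{eq:strict} persist.

The existence of such surgeries is classical (cf.\ \cite{Wa60}); we recall the argument.
The manifold $M_n$ arises from a disjoint union of tori and spheres by attaching tubes compatibly with orientations, so it is an oriented boundary.
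A connected oriented cobordism from $M_n$ to $S^m$ has a handle decomposition that is ordered by index and has no handles of index $0$ or $m+1$ \cite{Mi65}.
Handles of index $2,\dots,m-1$ act on the level sets by admissible surgeries.
A handle of index $1$ forms the connected sum with $S^1\times S^{m-1}$, and so does surgery along a standard $S^{m-2}$ in a ball.
A handle of index $m$ is a handle of index $1$ of the reversed cobordism.
Its effect is thus the inverse of a surgery along $S^{m-2}$, which is a surgery along $S^1$.
\end{proof}

For $t>0$ and $l\ge3$, the guarantee $e_l+2\le(1+t)(e_\infty+2)$ therefore holds for all closed connected $m$-manifolds if and only if
\[
l\ge\frac2{1-(1+t)^{-2}} ,
\]
whatever the value of $m\ge2$.
The threshold is $1/t+\mathcal O(1)$ as $t\to0$.
For $E=0$ and $m=2$ we obtain surfaces that have smooth embeddings of vanishing loss.
Their optimal loss tends to $2\sqrt2-2\approx0.83$ in the Whitney dimension $l=4$, and to about $0.14$ in the dimension $l=16$ used in \cite{BRRW21}.

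In \cite{BRRW21} the bending term is also written as $\frac\lambda2|D^2\phi|^2$, which in general differs from the spherical mean in \eqref{eq:loss}.
Theorem~\ref{thm:main} holds for this variant with the same proof.
The only change is that $\lambda$ is replaced by $\lambda m(m+2)/6$ in $\E_\nu$, since by Parseval's identity
$\int_T|D^2u|_{V\times V}|^2=\frac{m(m+2)}3\int_T\int|\partial_v^2u|^2\dd\sigma_V$.

\paragraph{The value of a single dimension.}
The loss allows an encoder to trade distortion for bending.
If distortion is instead bounded pointwise, there is no analogue of Proposition~\ref{prop:gauss} for $m\ge3$, even between consecutive dimensions.

\begin{theorem}[unbounded cost of one dimension]\label{thm:one}
Let $m\ge3$, $l\ge2m$ and $K\ge1$.
There is a smooth closed connected $m$-dimensional submanifold $\Sigma\subset\R^{l+1}$ whose second fundamental form satisfies $\fint_\Sigma|\II|^2\le1$, such that
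\[
\fint_\Sigma|D^2\phi|^2\ge K
\]
for every $\phi\in H^2(\Sigma,\R^l)$ with $K^{-1}\le|D\phi(v)|\le K$ almost everywhere on $S\Sigma$.
\end{theorem}
\begin{proof}
Take $N=l$ and a smooth embedding $\Xi:T\to\R^{l+1}$ of the torus as a hypersurface.
Fix $C_0>1$ with $C_0^{-1}<|\partial_v\Xi|<C_0$ for all unit $v$, and put $K'=C_0K$.
Choose a family such that every point of $S^{N-1}$ is within $1/(4K'^2)$ of a unit vector in $\bigcup_jV_j$.
Since $l+1\ge2m+1$, the map $\Xi\circ\iota_n$ is a $C^2$-limit of smooth embeddings \cite{Wh36}.
By Proposition~\ref{prop:upper} we thus find embeddings $f_n:M_n\to\R^{l+1}$ with $C_0^{-1}\le|Df_n(v)|\le C_0$ on $SM_n$ and $\fint_{M_n}|D^2f_n|^2\le C$.

Let $g$ be the metric of $M_n$ and $g'$ the metric induced by $f_n$, with Levi-Civita connections $\nabla$ and $\nabla'$.
Every map $\phi$ satisfies
\begin{equation}\label{eq:conn}
D^2_g\phi=D^2_{g'}\phi+D\phi\circ(\nabla'-\nabla).
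\end{equation}
For $\phi=f_n$ the two terms on the right are the normal and the tangential part.
Hence $\II=D^2_{g'}f_n$ and $\nabla'-\nabla$ are bounded in mean square, uniformly in $n$.
It suffices to show that the least bending of maps of $\Sigma_n=f_n(M_n)$ with the stated distortion bounds tends to infinity.
A fixed dilation of $\Sigma_n$ for large $n$ is then as required.

Suppose instead that such maps $\phi_n$ have bounded bending for infinitely many $n$.
With respect to $g$ they satisfy $1/K'\le|D\phi_n(v)|\le K'$, and by \eqref{eq:conn} their loss on $M_n$ is bounded.
Proposition~\ref{prop:lower} yields $u\in H^2(T,\R^N)$ with $1/K'\le|\partial_vu|\le K'$ almost everywhere for all unit $v\in\bigcup_jV_j$.
By the choice of the family, the operator norm of $Du$ is at most $2K'$, and then $|\partial_vu|\ge1/(2K')$ for \emph{all} unit vectors $v$.
As $Du\in H^1\cap L^\infty$, the function $\det Du$ lies in $H^1(T)$.
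Its modulus is at least $(2K')^{-N}$, so it has constant sign on the connected torus.
This contradicts $\int_T\det Du\dd x=0$, which holds for all Lipschitz maps $T\to\R^N$ by Stokes' theorem.
\end{proof}

For a smooth isometric immersion, $D^2\phi$ is the second fundamental form.
Thus, for $m\ge3$, there is no target dimension in which Nash's theorem can be achieved with mean square curvature bounded in terms of that of a given higher-dimensional embedding.

\paragraph{Scope of the examples.}
Both theorems concern local functionals, and we make no lower bound claim for the training loss at a fixed locality radius.
The examples rely on very thin junctions, and for $m=2$ we do not control their genus.
We do not know the optimal factor in Theorem~\ref{thm:main} for surfaces of fixed genus, or under bounds on curvature and injectivity radius at the length scale $\sqrt\lambda$.
Nor do we know whether Theorem~\ref{thm:one} holds for surfaces.

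\end{document}
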